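# How Early Can the C-Index Signal Collapse? A Sharp Sufficient Condition for Power Flow Insolvability in Distribution Systems with Distributed Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cui and Wang proved that a distribution system cannot reach its loadability limit before its $C$-index drops to one. This paper proves a converse. For radial feeders with unequal $r/x$ ratios and constant-power distributed generators (DGs), we find the largest loading margin that is compatible with a given value of the index. It depends only on the spread $\phi<90^\circ$ of the line and load angles and on the DG penetration, which may be as high as $\cos\phi$ below each line. Without DGs, the index reaches one at most a fraction $(1+\cos\phi)^{-2}$ of the critical load before collapse. This is 25% when $\phi=0$. The bound is sharp for all admissible parameter values. At $\phi=90^\circ$ the worst case grows as the square root of the feeder depth. Meshed networks without DGs admit a similar bound when their $r/x$ ratio is uniform, but not when it varies, however slightly.

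## I. Introduction

Feeders with volatile DG outputs need stability indices that can be computed from one snapshot of the bus voltages. Such an index should raise its alarm before collapse, and it should not raise it much earlier. The $C$-index of Wang, Cui and Wang [1] provably has the first property. The evidence for the second is numerical: on the test feeder of [1], the index reaches one between 1.4% and 3.1% before the critical load. This paper asks how large that mismatch can be on other feeders.

The $C$-index is a rigorous variant of the index of Kessel and Glavitsch [2]. Reference [3] uses it as a constraint in optimal power flow, and [4] shows that it also certifies the regularity of all subtrees. Fixed-point arguments give sufficient conditions for solvability in [5]–[8]. All of these results certify safety, and they give no conclusion when the test fails. In the other direction, [9] certifies the insolvability of a given instance by semidefinite programming. Exact solvability tests are available for radial networks with a uniform $r/x$ ratio [10] and for DC grids [11]. Reference [12] bounds the error of a determinant-based index, measured in the determinant rather than in load. We know of no earlier upper bound on the loading margin in terms of the $C$-index.

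We give such a bound for the exact AC equations and prove that it cannot be improved. The loading pattern is that of [1], in which loads grow proportionally and DG outputs stay fixed. The main difficulty is that the index adds magnitudes of currents, whereas the network adds phasors. With unequal $r/x$ ratios the phasors rotate along every line and partly cancel at every junction. We construct a concave function of the line flow which shows that this cancellation cannot accumulate.

Section II states the model and the condition. Section III contains the proofs. Section IV evaluates the bound, Section V discusses its meaning and limits, and Section VI concludes.

## II. Distribution System Model and Proposed Sufficient Condition

The network has a slack bus $0$ with $V_0=1$ and PQ buses $1,\dots,n$. Lines are nonzero series impedances, and there are no shunts. Bus $i$ has a complex load $L_i$ and a complex DG output $G_i$, so it consumes $S_i=L_i-G_i$. We assume $S\ne0$. With $Z$ the bus impedance matrix, a *solution* is a vector of nonzero voltages such that

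$$V=\mathbf 1-ZI,\qquad I_i=(S_i/V_i)^*. \tag{1}$$

Write $u_i=|V_i|$ and $v_i=u_i^2$. The $C$-index of a solution is

$$C=\min_h\frac{u_h}{\sum_i|Z_{hi}I_i|}. \tag{2}$$

The theorem of [1] says that the power flow Jacobian is nonsingular if $C>1$. Equation (1) gives $1\le u_h(1+1/C)$, so $C\ge1$ implies $u_h\ge1/2$ at every bus.

The *loading margin* is

$$M=\sup\{\delta\ge0:\ (1+\delta)L-G\text{ has a solution}\}.$$

In a radial network, line $e$ has impedance $z_e$ and joins bus $e$ to its parent $p(e)$. Let $\mathcal T_e$ consist of bus $e$ and its descendants. Let $\mathcal P_h$ be the set of lines between buses $0$ and $h$.

**Assumption 1.** All line impedances and all loads lie in a closed sector $\mathcal K\subset\mathbb C$ with vertex $0$ and opening $\phi<\pi/2$. Put $\kappa=\cos\phi$.

**Assumption 2.** The network is radial, and for some $0\le\eta\le\kappa$,
$$\sum_{i\in\mathcal T_e}|G_i|\le\eta\sum_{i\in\mathcal T_e}|L_i|\qquad\text{for every line }e.$$

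For example, if all impedance angles and load power factor angles lie between $20^\circ$ and $65^\circ$, then $\phi=45^\circ$. The DG power factors are unrestricted. The penetration $\eta$ is measured at the operating point under study.

Given a solution with index $C\ge1$, the proposed sufficient condition for the insolvability of $(1+\delta)L-G$ is

$$\boxed{\ \delta\ \ge\ \Delta(C):=\frac{(1+\eta)^2C^2}{\kappa\,[\,2(1+\eta)C+\kappa-\eta\,]}\ } \tag{3}$$

When loads and DGs are at different buses, as in [1], a standard argument supplies a lower bound as well, and

$$\frac{(C-1)^2}{4C}\le M\le\Delta(C). \tag{4}$$

We show that both ends of (4) are sharp. The mismatch tabulated in [1] is $M/(1+M)$ at $C=1$. Its exact supremum under Assumptions 1 and 2 is therefore

$$\frac{\Delta(1)}{1+\Delta(1)}=\frac{(1+\eta)^2}{(1+\eta)^2+\kappa(2+\kappa+\eta)}. \tag{5}$$

## III. Main Result in Distribution Systems with DGs

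Multiplying all impedances and powers by the same unimodular number changes neither the voltages nor the index. Unless stated otherwise, we take $\mathcal K=\{|\arg w|\le\phi/2\}$, and Assumptions 1 and 2 hold. Put $c=\cos(\phi/2)$, $s=\sin(\phi/2)$ and $\langle a,b\rangle=\operatorname{Re}(ab^*)$. For $a,b\in\mathcal K$ we have $\langle a,b\rangle\ge\kappa|a||b|$ and $\operatorname{Re}a\ge c|a|$. The dual cone
$$\mathcal K^+=\{w:\langle w,a\rangle\ge0\text{ for all }a\in\mathcal K\}$$
contains $\mathcal K$ and lies in the closed right half-plane.

### A. Branch Flow Equations

Define the line current $J_e=\sum_{i\in\mathcal T_e}I_i$, its squared magnitude $\ell_e=|J_e|^2$, the receiving-end power $F_e=V_eJ_e^*$, and the downstream demand $D_e=\sum_{i\in\mathcal T_e}S_i$. They satisfy the equations of Baran and Wu [13]:

$$F_e=D_e+\sum_{f\in\mathcal T_e\setminus\{e\}}z_f\ell_f, \tag{6a}$$
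$$v_{p(e)}-v_e=2\langle z_e,F_e\rangle+|z_e|^2\ell_e, \tag{6b}$$
$$\ell_e=|F_e|^2/v_e. \tag{6c}$$

Conversely, a solution of (6) with $v>0$ and $v_0=1$ determines a solution of (1) through

$$V_{p(e)}=V_e\,(1+z_eF_e^*/v_e). \tag{7}$$

Since $\eta\le\kappa$, we have $D_e\in\mathcal K^+$ and hence $F_e\in\mathcal K^+$. By (6b), the voltage magnitudes of any solution are nonincreasing away from the slack bus.

The first part of the next lemma is a familiar monotone iteration. See [10] for uniform $r/x$ ratios, and [4], [12] for the underlying sign structure. Throughout, primed quantities belong to a second demand $S'$.

**Lemma 1.**

(a) Suppose that $D_e'-D_e\in\mathcal K^+$ and $|D_e|\le|D_e'|$ for all $e$, and that $S'$ has a solution. Then $S$ has a solution with $\ell\le\ell'$ and $v\ge v'$. One solution serves for all such $S'$ and all their solutions, including $S'=S$. We call it the *high-voltage solution*.

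(b) A solution with $C\ge1$ is the high-voltage solution.

*Proof.* (a) For $\ell\ge0$, define $F(\ell)$ and $v(\ell)$ by (6a) and (6b). Let $\Gamma(\ell)$ be the right side of (6c). Write $F_e(\ell)=D_e+H_e$ with $H_e\in\mathcal K$. If $\ell\le\ell'$, then $H_e'-H_e\in\mathcal K$. Hence $\langle z_e,F_e\rangle$ and each term of
$$|F_e|^2=|D_e|^2+2\langle D_e,H_e\rangle+|H_e|^2$$
are at most their primed counterparts. It follows that $v(\ell)\ge v'>0$ and $\Gamma(\ell)\le\ell'$. The same comparison shows that $\Gamma$ is monotone on $[0,\ell']$. Its iterates from $0$ therefore increase to a fixed point below $\ell'$. These iterates depend only on $S$.

(b) Let $\hat V$ be the high-voltage solution, and put $\theta_i=|V_i-\hat V_i|/\hat u_i$. Then $|I_i-\hat I_i|=|I_i|\theta_i$. Suppose that the largest entry $\theta_h$ is positive. From (1) and $C\ge1$ we obtain $\hat u_h\theta_h\le u_h\theta_h$, so $\hat u_h=u_h$.

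Every drop (6b) is at least as large for $V$ as for $\hat V$, so the drops agree along $\mathcal P_h$. On that path $v_e=\hat v_e$ and $\ell_e=\hat\ell_e$, and thus $|F_e|=|\hat F_e|$. Since $F_e-\hat F_e\in\mathcal K$, we also have $|F_e|^2\ge|\hat F_e|^2+|F_e-\hat F_e|^2$. So $F_e=\hat F_e$ on the path. Now (7) gives $V_h=\hat V_h$, a contradiction. ∎

Part (a) applies when $S'=(1+\delta)L-G$ with $\delta\ge0$, and also when $S=tS'$ with $0<t\le1$. The proof of the lemma remains valid for $\phi=\pi/2$ and $\eta=0$.

### B. Application to the $C$-Index

Define the sums of current magnitudes
$$m_e=\sum_{i\in\mathcal T_e}\frac{|L_i|}{u_i},\qquad g_e=\sum_{i\in\mathcal T_e}\frac{|G_i|}{u_i},$$
and put $a_h=\sum_{e\in\mathcal P_h}|z_e|m_e$, with $a_0=0$. Summation by parts on a subtree reads
$$\sum_{i\in\mathcal T_e}\alpha_i(\psi_e-\psi_i)=\sum_{f\in\mathcal T_e\setminus\{e\}}(\psi_{p(f)}-\psi_f)\sum_{i\in\mathcal T_f}\alpha_i .$$
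The choice $\alpha_i=|L_i|/u_i$, $\psi=u$ gives

$$m_eu_e=\sum_{i\in\mathcal T_e}|L_i|+\sum_{f\in\mathcal T_e\setminus\{e\}}m_f(u_{p(f)}-u_f). \tag{8}$$

For $\alpha_i=\eta|L_i|-|G_i|$ and $\psi=1/u$, the right side is nonpositive by Assumption 2, which gives $g_e\le\eta m_e$. Since $Z_{hi}=\sum_{e\in\mathcal P_h\cap\mathcal P_i}z_e$, we conclude that

$$|J_e|\le(1+\eta)m_e,\qquad \sum_i|Z_{hi}I_i|\le(1+\eta)a_h. \tag{9}$$

The next lemma shows that a fixed share of $m_e$ survives all cancellation and appears as a drop in voltage magnitude.

**Lemma 2.** If $u_i\ge1/2$ at every bus, then every line satisfies
$$u_{p(e)}-u_e\ge(\kappa-\eta)|z_e|m_e .$$

*Proof.* For $w=x+jy$ let $q_\pm(w)=sx\mp cy$. On $\mathcal K$ these are the distances to the two sides of the sector. For $1/2\le t\le1$ define

$$\Phi_t(w)=\begin{cases}\sqrt{\kappa^2|w|^2+2\kappa t\,q_+(w)q_-(w)},&w\in\mathcal K,\\[2pt] cx-s|y|,&w\notin\mathcal K.\end{cases}$$

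Clearly $\Phi_t(w)\ge\kappa|w|$ on $\mathcal K$, and $\Phi_t(w)\ge-|w|$ everywhere. The identity
$$(cx-s|y|)^2=\kappa^2|w|^2+2\kappa q_+q_-+(sx-c|y|)^2$$
shows that

$$\Phi_t(w)\le cx-s|y|, \tag{10}$$

with equality on the boundary of $\mathcal K$.

*Step 1: $\Phi_t$ is superadditive.* On $\mathcal K$,
$$\Phi_t^2=\kappa\,[t+(1-t)\kappa]\,x^2-\kappa\,[t-(1-t)\kappa]\,y^2 .$$
Both brackets are nonnegative because $t\ge1/2$. Thus $\Phi_t$ is concave on $\mathcal K$, by the reverse triangle inequality for a Lorentzian form.

Now restrict $\Phi_t$ to a straight line. The line meets $\mathcal K$ in an interval, possibly empty. Outside the interval and at its ends, $\Phi_t$ equals the concave function $cx-s|y|$. Inside, it is concave and lies below that function. Its slope can therefore only decrease at the ends. Hence $\Phi_t$ is concave on $\mathbb C$. It is also positively homogeneous, so it is superadditive.

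*Step 2: passage through a line.* Put $w=F_e/u_e$ and $\tilde w=(F_e+z_e\ell_e)/u_{p(e)}$. Both have modulus $|J_e|$, because $F_e+z_e\ell_e=V_{p(e)}J_e^*$. We claim that

$$\Phi_{u_{p(e)}}(\tilde w)\ge\Phi_{u_e}(w). \tag{11}$$

Suppose that $w\in\mathcal K$. Then $\tilde w\in\mathcal K$, and $u_{p(e)}q_\pm(\tilde w)\ge u_eq_\pm(w)$ for both signs. Since $|\tilde w|=|w|$, we also have $q_\pm(\tilde w)\ge q_\pm(w)$ for at least one sign. Therefore
$$u_{p(e)}\,q_+(\tilde w)q_-(\tilde w)\ge u_e\,q_+(w)q_-(w),$$
which gives (11).

Suppose that $w\notin\mathcal K$. Then $\phi/2<|\arg w|\le\pi/2$, and
$$\Phi_{u_e}(w)=|w|\cos(|\arg w|+\phi/2)\le\kappa|w| .$$
Adding an element of $\mathcal K$ cannot increase $|\arg w|$. If $\tilde w\notin\mathcal K$, the cosine formula gives (11). If $\tilde w\in\mathcal K$, the left side of (11) is at least $\kappa|w|$.

*Step 3: induction from the leaves.* Divide the power balance
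$$F_e=L_e-G_e+\sum_{f:\,p(f)=e}(F_f+z_f\ell_f)$$
by $u_e$. Steps 1 and 2 then give, by induction,
$$\Phi_{u_e}(F_e/u_e)\ge\kappa m_e-g_e\ge(\kappa-\eta)m_e .$$
For $x\ge0$, the right side of (10) is at most $\langle z_e,w\rangle/|z_e|$. Hence, by (7),
$$u_{p(e)}\ge u_e+\langle z_e,F_e/u_e\rangle\ge u_e+(\kappa-\eta)|z_e|m_e .\qquad∎$$

The second estimate shows that $m_e$ also controls the further drop caused by a large increase in load.

**Lemma 3.** Let $V$ be the high-voltage solution for $L-G$. Let $V'$ be any solution for $(1+\delta)L-G$, where $\delta\ge(1+\eta)/(4c^2)$. Then every line satisfies

$$(v'_{p(e)}-v'_e)-(v_{p(e)}-v_e)\ \ge\ \delta\kappa\,|z_e|m_e\,(u_{p(e)}+u_e). \tag{12}$$

*Proof.* We prove by induction from the leaves that

$$\ell'_e-\ell_e\ge\delta\,m_e|J_e|. \tag{13}$$

Assume (13) for all $f\in\mathcal T_e\setminus\{e\}$. With sums over these $f$ and over $i\in\mathcal T_e$, put
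$$X=\sum_iL_i+\sum_fz_f\ell_f,\qquad W=\frac{F'_e-F_e}{\delta}=\sum_iL_i+\sum_fz_f\frac{\ell'_f-\ell_f}{\delta}.$$
All terms of $W$ lie in $\mathcal K$. Let $A$ be the sum of their moduli. The induction hypothesis, the inequality $|z_fJ_f|\ge u_{p(f)}-u_f$, and (8) give

$$A\ge m_eu_e,\qquad |W|\ge cA,\qquad \langle z_e,W\rangle\ge\kappa|z_e|A. \tag{14}$$

Since $c\ge\kappa\ge\eta$,
$$|X|\ge c\sum_i|L_i|\ge\Big|\sum_iG_i\Big|=|X-F_e| .$$
This is equivalent to $2\langle F_e,X\rangle\ge|F_e|^2$. By (9) and the induction hypothesis, $(\ell'_f-\ell_f)/\delta\ge\ell_f/(1+\eta)$, so $W-X/(1+\eta)\in\mathcal K$. As $F_e\in\mathcal K^+$, we obtain $2\langle F_e,W\rangle\ge|F_e|^2/(1+\eta)$. Consequently
$$\frac{|F'_e|^2-|F_e|^2}{\delta}\ \ge\ \frac{|F_e|^2}{1+\eta}+\delta c^2A^2\ \ge\ |F_e|A\ \ge\ v_e\,m_e|J_e| .$$
The middle step uses the arithmetic–geometric mean inequality and the lower bound on $\delta$. Lemma 1 gives $v'_e\le v_e$, so (13) follows from (6c).

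By (6b), (13) and (14), the left side of (12) is at least
$$\delta|z_e|m_e\,\big(2\kappa u_e+u_{p(e)}-u_e\big).$$
This implies (12), because $u_{p(e)}\ge u_e$ and $\kappa\le1$. ∎

Condition (3) now follows by summing along one path.

**Theorem 1.** Under Assumptions 1 and 2, let $L-G$ have a solution with index $C\ge1$. Then $(1+\delta)L-G$ has no solution for any $\delta\ge\Delta(C)$.

*Proof.* Suppose that $V'$ is such a solution. Lemma 2 applies because $C\ge1$. Lemma 3 applies by Lemma 1(b) and because
$$\delta\ge\Delta(1)\ge\frac{1+\eta}{3\kappa}\ge\frac{1+\eta}{2+2\kappa}=\frac{1+\eta}{4c^2}.$$

Let $h$ attain the minimum in (2), and put $\beta=\kappa-\eta$. Lemma 2 gives $u_i\ge u_h+\beta(a_h-a_i)$ at every bus $i$ on the path from $0$ to $h$. Summing (12) over $\mathcal P_h$ and telescoping, we find
$$v_h-v'_h\ \ge\ \delta\kappa\sum_{e\in\mathcal P_h}(a_e-a_{p(e)})(u_{p(e)}+u_e)\ \ge\ \delta\kappa\,(2u_ha_h+\beta a_h^2).$$
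By (9), $a_h\ge u_h/((1+\eta)C)$, so the last expression is at least $\delta v_h/\Delta(C)$. Hence $v'_h\le0$, which is impossible. ∎

In particular, the necessary condition of [1] becomes sufficient after a fixed increase in load.

**Corollary 1.** If the high-voltage solution has $C\le1$, then $(1+\delta)L-G$ has no solution for any $\delta\ge\Delta(1)$.

*Proof.* Let $t_0$ be the supremum of those $t\in(0,1]$ for which $tS$ has a solution with index at least one. Small $t$ qualify, by the implicit function theorem at $V=\mathbf 1$. Such solutions satisfy $1/2\le u_i\le1$, so the supremum is attained.

The index at $t_0$ is exactly one. If $t_0=1$, this follows from Lemma 1(b). If $t_0<1$, a larger index would make the Jacobian nonsingular [1], and the solution could be continued past $t_0$.

By Theorem 1, $t_0((1+\delta)L-G)$ has no solution. By Lemma 1(a), neither has $(1+\delta)L-G$. ∎

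**Remark 1.** The lower bound in (4) is a variant of the fixed-point certificates in [6]–[8]. Suppose that no bus has both a load and a DG. Put $\delta_i=\delta$ at load buses and $\delta_i=0$ elsewhere. With $V'_i=V_i(1+\epsilon_i)$, the equations for $(1+\delta)L-G$ become
$$\epsilon_h=\frac1{V_h}\sum_iZ_{hi}I_i\,\frac{\epsilon_i^*-\delta_i}{1+\epsilon_i^*}.$$
If $0\le\delta\le(C-1)^2/(4C)$, the right side maps the polydisc of radius $(C-1)/(2C)$ into itself, and Brouwer's theorem gives a solution. Equality in the lower bound holds for a single line feeding a load with the same angle as its impedance.

**Remark 2.** Existing tools yield a weaker upper bound. Put
$$\xi_h=\sum_{e\in\mathcal P_h}|z_e|\sum_{i\in\mathcal T_e}|L_i| .$$
At $C=1$, the inequality $u\ge1/2$ forces $(1+\eta)\xi_h\ge1/4$ at the critical bus. This is the threshold of [5], [6]. Dropping the losses from (6), as in the linearized model of [13], gives $0<v'_h\le1-2((1+\delta)\kappa-\eta)\xi_h$. Hence

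$$1+M\le(2+3\eta)/\kappa. \tag{15}$$

For $\eta=0$, this bound on $M$ exceeds $\Delta(1)$ by the factor $4-\kappa^2\ge3$. However, (15) remains valid for $\eta>\kappa$, when power may flow in reverse.

### C. Sharpness and Influence of the Feeder Parameters

The worst cases are *tapered feeders*, on which impedances grow and loads shrink geometrically. In this subsection we take $\mathcal K=\{0\le\arg w\le\phi\}$.

Fix $b_1,\dots,b_N>0$ and a large number $R$. The feeder is a path with $N$ stages. Stage $k$ consists, in order, of:

1. a line of impedance $R^k$;
2. a DG bus with output $\eta b_kR^{-k}$;
3. a line of impedance $1$;
4. a load bus with demand $e^{j\phi}b_kR^{-k}$.

When $\eta=0$, items 2 and 3 are omitted. All lines and loads lie in $\mathcal K$, and Assumption 2 holds.

Let bus $h$ be in stage $k$ and bus $i$ in stage $l$. As $R\to\infty$, $Z_{hi}R^{-l}$ tends to $1$ if $l\le k$ and to $0$ otherwise. In the limit of (1), both buses of stage $k$ therefore have the same voltage $U_k$, where
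$$U_{k-1}=U_k+(\tau_k/U_k)^*,\qquad \tau_k=b_k\big((1+\delta)e^{j\phi}-\eta\big),\qquad U_0=1.$$
As in (7), this is equivalent to the following recursion for $\nu_k=|U_k|^2$:

$$\nu_{k-1}=\nu_k+2\operatorname{Re}\tau_k+|\tau_k|^2/\nu_k . \tag{16}$$

A null vector of the limiting Jacobian has a common entry $\epsilon_k$ in each stage. Its first nonzero entry would satisfy $|\epsilon_k|=|\tau_k||\epsilon_k|/\nu_k$. A solution of (16) with $|\tau_k|<\nu_k$ for all $k$ is thus nondegenerate. By the implicit function theorem, it is the limit of exact solutions of (1) as $R\to\infty$.

**Theorem 2.** Let $0\le\phi<\pi/2$, $0\le\eta\le\kappa$, $C\ge1$ and $0\le\delta<\Delta(C)$. There is a tapered feeder on which $L-G$ has a solution with index exactly $C$ and $(1+\delta)L-G$ is solvable.

*Proof.* Take $b_k=b/N$, and put $\beta=\kappa-\eta$. Suppose that

$$2(\beta+\delta\kappa)\,b<1. \tag{17}$$

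For large $N$, choosing the larger root at each step of (16) gives
$$\nu_k=1-2(\beta+\delta\kappa)\,b\,k/N+O(1/N).$$
This solution is nondegenerate because $\tau_k=O(1/N)$. The same holds with $\delta$ replaced by $0$. In that case the index tends, as $R\to\infty$ and then $N\to\infty$, to

$$\frac{\rho}{(1+\eta)\int_0^b(1-2\beta x)^{-1/2}\,dx}=\frac{\rho(1+\rho)}{2(1+\eta)b},\qquad \rho=\sqrt{1-2\beta b}. \tag{18}$$

This expression is strictly decreasing in $b$.

Let $B=(1+\eta)C$ and $b_0=(2B+\beta)/(2(B+\beta)^2)$. At $b=b_0$ we have $\rho=B/(B+\beta)$, and (18) equals $C$. Moreover, (17) becomes $\delta<\rho^2/(2\kappa b_0)=\Delta(C)$.

Choose a compact interval around $b_0$ on which (17) holds. On this interval the approximations are uniform, and the solutions depend continuously on $b$. Fix $N$ large and then $R$ large. The intermediate value theorem gives a value of $b$ at which the index is exactly $C$. ∎

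If we know only that resistances, reactances and demands are nonnegative, then $\phi=\pi/2$ and (3) gives no bound. In this case the depth of the feeder takes over.

**Proposition 1.** Let $\phi=\pi/2$, $G=0$ and $C\ge1$. Among radial feeders with at most $d$ lines on each path from the slack bus, the supremum of $M$ at index $C$ is $C\sqrt{d/2}+O(C)$ as $d\to\infty$.

*Proof.* Let $V'$ be a solution for $(1+\delta)L$, with $\delta>0$. Lemma 1 gives $v'\le v$. Induction from the leaves in (6) then gives $F'_e-(1+\delta)F_e\in\mathcal K$ and $\ell'_e\ge(1+\delta)\ell_e$. So $1-v'_i\ge(1+\delta)(1-v_i)$, and hence $v_i>\delta/(1+\delta)$ at every bus. At the critical bus $h$, this yields $\delta<C(1+\delta)\xi_h$, with $\xi_h$ as in Remark 2.

Because $\mathcal K$ is the first quadrant,
$$(1+\delta)\sum_{i\in\mathcal T_e}|L_i|\le\operatorname{Re}F'_e+\operatorname{Im}F'_e\le|F'_e|+\langle z_e,F'_e\rangle/|z_e| .$$
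Along $\mathcal P_h$, equations (6) give
$$\sum_e\langle z_e,F'_e\rangle\le\tfrac12,\qquad \sum_e|z_eF'_e|^2\le\sum_ev'_e(v'_{p(e)}-v'_e)\le\tfrac12 .$$
The Cauchy–Schwarz inequality now shows that $M\le C(\sqrt{d/2}+1/2)$.

For the lower bound, take a tapered feeder with $N=d$ and
$$\nu_k=\sqrt{1-k/(d+1)},\qquad b_k^2=\nu_k(\nu_{k-1}-\nu_k).$$
Then (16) holds with $\tau_k=jb_k$, and $b_k<\nu_k$. Also
$$\sum_kb_k=\frac1{\sqrt{d+1}}\sum_{i=1}^d\Big(1+\sqrt{1+1/i}\Big)^{-1/2}=\sqrt{d/2}-o(1).$$
For large $R$, the load $L$ is therefore solvable, and $\xi_d=\sum_i|Z_{di}L_i|=\sqrt{d/2}-o(1)$.

Every solution for $tL$ has $u\le1$, so its index is at most $1/(t\xi_d)$. For large $d$, the continuation argument of Corollary 1 gives some $t\le1/(C\xi_d)$ at which the index equals $C$. The margin at that point is at least $C\xi_d-1$. ∎

### D. Generalization to Meshed Networks

We now drop Assumption 2, allow any connected network, and set $G=0$. The concave substitution in the next proof is a device from semilinear elliptic equations [14].

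**Proposition 2.** Let Assumption 1 hold, and let all lines have the same impedance angle. If there is a solution with index $C\ge1$, then
$$1+M\le\frac{(C+1)^2}{\kappa(2C+1)} .$$
For $\phi=0$, which includes DC grids, this is the sharp bound $M\le\Delta(C)$.

*Proof.* Rotate so that all line admittances $y_{ik}$ are positive. Then $Z$ is the inverse of a grounded Laplacian and is entrywise nonnegative. Put $(\Lambda f)_i=\sum_ky_{ik}(f_k-f_i)$, so that $f=\mathbf 1-Z\Lambda f$ whenever $f_0=1$.

Suppose that $V'$ is a solution for $(1+\delta)L$, and that
$$t:=\frac1{\kappa(1+\delta)}\le\frac{2C+1}{(C+1)^2}.$$
The real part of the power balance gives $u'_i(\Lambda u')_i\ge|L_i|/t$. Let $w_i=\sqrt{1-t+tv'_i}$, so that $w_i>C/(C+1)$. By the Cauchy–Schwarz inequality, $w_iw_k\ge1-t+tu'_iu'_k$, and so $w_i(\Lambda w)_i\ge|L_i|$. Together with (1), this gives the entrywise inequalities
$$\mathbf 1-w\ge Z(|L|/w),\qquad \mathbf 1-u\le Z(|L|/u).$$

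Suppose that $\theta=\max_i(w_i-u_i)/w_i$ is positive and is attained at $h$. Subtracting the two inequalities gives $w_h\theta\le\theta\sum_iZ_{hi}|I_i|\le\theta u_h$, a contradiction. Thus $u\ge w$, and at every bus
$$\sum_iZ_{hi}|I_i|\le1-w_h<\frac1{C+1}<\frac{u_h}C .$$
This contradicts (2). ∎

**Proposition 3.** For every $0<\phi<\pi/2$, there are meshed networks satisfying Assumption 1 with $C=1$ and arbitrarily large $M$.

*Proof.* Take $\mathcal K$ symmetric about the real axis, and consider a complete binary tree with $2^N$ leaves. Join each leaf to the slack bus by a line of impedance $1$, and give it a real load $P$. Join each bus at height $k\ge1$ to its two children by lines of impedance $R^ke^{j\phi/2}$ and $R^ke^{-j\phi/2}$. For $P\le1/4$ there is a solution in which every PQ bus has the voltage $U=(1+\sqrt{1-4P})/2$.

To find column $i$ of $Z$, ground the slack bus and inject a unit current at leaf $i$. Multiply the nodal equations at height $k$ by $R^k$, and let $R\to\infty$. The limiting system is triangular. Leaf $i$ has potential $1$, and the other leaves have potential $0$. Every other potential is the combination of its two children's potentials with weights $e^{\mp j\phi/2}/(2c)$.

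Hence $|Z_{hi}|\to(2c)^{-N}$ at the top bus $h$. The number $\zeta=\max_h\sum_{i\text{ leaf}}|Z_{hi}|$ is therefore at least $c^{-N}-o(1)$, which is unbounded in $N$. The index is $U/(\zeta(1-U))$. It equals one at $P=\zeta/(1+\zeta)^2$, where $1+M\ge1/(4P)\ge\zeta/4$. ∎

The unloaded buses are not essential. The leaf block of $Z$ tends to the identity, so for $P\le1/5$ these solutions are nondegenerate and survive the addition of small loads elsewhere.

## IV. Numerical Values

Table I evaluates (5). By Theorems 1 and 2, each entry is the supremum over all feeders satisfying Assumptions 1 and 2, regardless of size. No simulation is involved.

**Table I. Worst-case mismatch between the loading at which $C=1$ and the critical loading**

| Angle spread $\phi$ | $\eta=0$ | $\eta=0.1$ | $\eta=0.25$ | $\eta=0.5$ |
|---|---|---|---|---|
| $0^\circ$ | 25.0% | 28.1% | 32.5% | 39.1% |
| $30^\circ$ | 28.7% | 32.0% | 36.7% | 43.6% |
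| $45^\circ$ | 34.3% | 37.9% | 42.8% | 49.8% |
| $60^\circ$ | 44.4% | 48.2% | 53.2% | 60.0% |

For contrast, consider a uniformly loaded continuous feeder with $\phi=\eta=0$. Its voltage profile solves $d^2u/dx^2=\lambda/u$ on $[0,1]$, with $u(0)=1$ and zero slope at $x=1$. Writing $u(1)=e^{-r^2}$, we obtain
$$\lambda=2\Big(e^{-r^2}\int_0^re^{x^2}dx\Big)^2 .$$
The maximum is $\lambda\approx0.5855$. The index equals one when $u(1)=1/2$, that is, at $\lambda\approx0.5751$. The mismatch is about 1.8%, which is within the range observed in [1].

## V. Discussions

The proof has a direct physical reading. By Lemma 2 and (9), the critical bus satisfies $u_h\le(1+\eta)/(1+\kappa)$ when $C=1$. For $\eta<\kappa$, the alarm therefore always comes with a real voltage depression. Lemma 3 shows that additional load consumes the remaining squared voltage at a guaranteed rate. The index is informative far from collapse too: the two bounds on $1+M$ in (4) differ by a factor smaller than $2(1+\eta)/\kappa$ for every $C\ge1$.

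Reference [1] relates the mismatch to disproportionate growth of the injections. Theorem 2 shows that proportional growth of the powers does not by itself keep the mismatch small. For $\phi=\eta=0$, the tapered feeders have a common $r/x$ ratio, a common power factor and exactly proportional load growth. Their mismatch nevertheless approaches 25%.

The Kessel–Glavitsch index $\max_h|1-V_h|/u_h$ is at most $1/C$. Corollary 1 therefore also applies whenever that index reaches one at the high-voltage solution. For $\phi=\eta=0$ the index equals $1/C$, so 25% is its exact worst case as well.

Our model excludes shunts and constant-current or voltage-regulated DGs. Assumption 2 also excludes laterals that export power, so the test feeder of [1] is not covered as it stands. The sharp constant remains open for $\eta>\kappa$ and for uniform meshed networks with $\phi>0$. In those cases we have only the bounds (15) and Proposition 2.

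## VI. Conclusions

On radial feeders satisfying Assumptions 1 and 2, the $C$-index bounds the loading margin from above as well as from below. The upper bound (3) is independent of the size of the feeder and is sharp for every value of the index, the angle spread and the DG penetration. No size-independent bound exists when the angle spread reaches $90^\circ$, or when loops are combined with unequal $r/x$ ratios.
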